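# Exact Preservation Theorems for Ranking Sets of Objects, and Why Eight Objects Suffice for Twenty Axioms

Claude

*Autonomous unpublished manuscript*

## Abstract

Geist and Endriss proved that *existentially set-guarded* (ESG) axioms for ranking sets of objects survive the removal of objects, so that an impossibility on a small domain extends to all larger ones. They left open exactly which axioms are preserved. We answer this question for their first-order language. When all nonempty subsets of a finite domain are ranked, a sentence is preserved if and only if it is equivalent to a *subset-guarded* one. These sentences are strictly more expressive than ESG sentences. They form an infinite hierarchy with ESG as its first level, even for linear orders satisfying dominance. We then prove a reduction in the opposite direction for the 20 axioms that Geist and Endriss searched by computer. For linearly ordered objects, a combination of these axioms is consistent on all finite domains if and only if one of 19 explicit rankings satisfies it. Comparing this classification with their published count shows that consistency for eight objects implies consistency for every finite number of objects. Their list of 84 impossibility theorems is therefore complete for finite domains.

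## 1. Introduction

The theory of *ranking sets of objects* asks how preferences over objects should be lifted to preferences over nonempty sets of objects (Barberà, Bossert, & Pattanaik, 2004). The question arises, for example, when an agent knows the possible outcomes of each action but not their probabilities. Plausible requirements on such a lifting often conflict. Kannai and Peleg (1984) showed that no weak order satisfies both dominance and independence once there are six objects.

Building on work of Tang and Lin (2009), Geist and Endriss (2011) automated the search for such conflicts. Their Preservation Theorem states that ESG sentences remain true when objects are removed. An inconsistency found by a SAT solver at one domain size thus holds at all larger sizes. A search over 20 axioms, with up to eight objects, gave 84 minimal impossibility theorems.

Their theorem goes only one way, in two respects. First, it gives a sufficient condition for preservation, and their concluding section poses the exact condition as an open question. Second, it transfers impossibility to larger domains, but not possibility. As their footnote 7 points out, further impossibilities might first appear beyond eight objects.

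Later work on lifting has studied rankings of restricted families of sets (Maly, Truszczyński, & Woltran, 2019; Maly, 2022), and we know of none that settles either issue. The closest result in logic is the preservation theorem for bounded quantifiers of Feferman and Kreisel (1966; see also Feferman, 1968). It needs infinite structures: van Benthem, ten Cate, and Yang (2026) show that it fails for finite Kripke frames. Neither result determines what happens for rankings of a finite power set.

Our first contribution is an exact Preservation Theorem for such rankings. The preserved sentences are, up to equivalence, the subset-guarded ones (Theorem 2). The proof is a short relativisation argument, and the main work lies in showing that the class is really larger. We give a simple preserved axiom with no ESG equivalent (Theorem 3). We then show that no bounded number of alternations of set quantifiers captures preservation (Theorem 4). In contrast, ESG is the exact class if infinite and nonstandard structures are admitted (Proposition 1). This last fact is an adaptation of the Feferman–Kreisel theorem.

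Our second contribution transfers possibility upwards. No computable threshold does this for all ESG axioms (Proposition 2). For the 20 axioms, however, we determine by hand all combinations that are consistent at every finite size (Theorem 5). Together with one number from the computation of Geist and Endriss, this shows that the threshold is eight (Theorem 6).

Section 2 fixes the framework. Section 3 treats preservation, and Section 4 the upward transfer. Section 5 concludes, and Appendix A lists the axioms.

## 2. Ranking Sets of Objects

We recall the setting and the main theorem of Geist and Endriss (2011).

### 2.1 Formal Framework

Let $X$ be a finite nonempty set with a linear order $\ge$, larger objects being better. A *ranking* is a binary relation $\succeq$ on $\mathcal X=2^X\setminus\{\emptyset\}$. Its strict part is $\succ$ and its symmetric part is $\sim$. We do not assume completeness or transitivity unless we say so.

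The first-order language MSLSP has one sort for objects (lower-case variables) and one for sets (upper-case variables). Its relation symbols are $=$, $\in$, $\ge$, $\succeq$, $\subseteq$, disjoint, evencard and equalcard. Its function symbols denote $A\cup B$, $\{a\}$ and $(A\setminus\{a\})\cup\{b\}$.

A *standard structure* consists of $X$, $\mathcal X$, $\ge$ and a ranking, with all other symbols given their natural meaning. Its *size* is $|X|$. A set of axioms is *consistent at size $n$* if it has a standard model of that size. For nonempty $Y\subseteq X$, the *restriction* $\mathfrak B|Y$ of a standard structure $\mathfrak B$ retains the elements and the nonempty subsets of $Y$.

More generally, a *structure for set preferences* is any MSLSP-structure, possibly infinite, whose set domain consists of sets of its objects and in which $\in$ is membership. A substructure that is again of this kind is *subset-consistent*. Substructures are closed under singletons and unions, so the subset-consistent substructures of a standard structure are exactly its restrictions.

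### 2.2 The Geist–Endriss Theorem

We take all formulas to be in negation normal form. The *ESG formulas* are built from quantifier-free formulas using $\wedge$, $\vee$, universal quantifiers of both sorts, and guarded quantifiers $\exists x\,(x\in t\wedge\psi)$, where $t$ is a set term not containing $x$.

**Theorem 1** (Geist and Endriss, 2011). *An ESG sentence that holds in a structure for set preferences holds in all its subset-consistent substructures.*

In particular, ESG axioms that are inconsistent at size $n$ are inconsistent at all larger sizes. This applies to all axioms in Appendix A.

## 3. The Exact Scope of the Reduction to Small Instances

We first characterise preservation on standard structures and then measure how far it extends beyond ESG. Arbitrary structures are treated last.

### 3.1 Exact Preservation Theorem and Reduction Step

**Definition 1.** The *subset-guarded* (SG) formulas are generated by the rules for ESG formulas and one further rule: if $\psi$ is SG and $t$ is a set term not containing $B$, then $\exists B\,(B\subseteq t\wedge\psi)$ is SG.

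We grade formulas by the alternation of their set quantifiers only.

**Definition 2.** The class $\Sigma_0=\Pi_0$ consists of the formulas without set quantifiers. The class $\Pi_{k+1}$ is the closure of $\Sigma_k$ under $\wedge$, $\vee$, arbitrary object quantifiers and universal set quantifiers. The class $\Sigma_{k+1}$ is defined dually.

Thus the ESG formulas are exactly the SG formulas in $\Pi_1$.

Let $\mathcal K$ be a class of standard structures closed under restriction, such as all of them, or those in which $\succeq$ is a weak order. A sentence is *preserved in $\mathcal K$* if its truth passes from each member of $\mathcal K$ to all restrictions of that member.

**Theorem 2** (Exact Preservation Theorem). *Let $\mathcal K$ be a class of standard structures closed under restriction, and let $\varphi$ be an MSLSP-sentence.*

1. *$\varphi$ is preserved in $\mathcal K$ if and only if it is equivalent on $\mathcal K$ to an SG sentence.*
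2. *In that case the SG sentence can be chosen with length linear in that of $\varphi$, and in $\Pi_k$ if $\varphi\in\Pi_k$ and $k\ge1$.*
3. *$\varphi$ is equivalent on $\mathcal K$ to an ESG sentence if and only if it is preserved in $\mathcal K$ and equivalent on $\mathcal K$ to a $\Pi_1$ sentence.*

*Proof.* We show by induction that an SG formula true in $\mathfrak B$, under an assignment into $\mathfrak B|Y$, is true in $\mathfrak B|Y$. Terms have the same values in both structures, which settles the quantifier-free case. Conjunction, disjunction and universal quantification are immediate. The witness of a guarded existential quantifier is an element or a nonempty subset of the value of a term. That value is a subset of $Y$, so the witness belongs to $\mathfrak B|Y$ and the induction hypothesis applies.

For the converse, take a fresh set variable $Y$. Form the usual relativisation $\varphi^Y$ by restricting each object quantifier to $x\in Y$ and each set quantifier to $B\subseteq Y$. By induction, $\varphi^Y$ holds in $\mathfrak B$ exactly when $\varphi$ holds in $\mathfrak B|Y$. Hence the SG sentence $\forall Y\,\varphi^Y$ says that $\varphi$ holds in every restriction, including $\mathfrak B$ itself. If $\varphi$ is preserved in $\mathcal K$, the two sentences are equivalent on $\mathcal K$.

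This proves (1), and the same sentence satisfies (2). Part (3) follows by taking $k=1$. □

**Corollary 1** (Reduction Step). *A set of SG axioms that is inconsistent at size $n$ is inconsistent at every larger finite size.*

*Proof.* A larger model could be restricted to $n$ objects. □

### 3.2 A Preserved Axiom That Is Not ESG

Suppose an agent may discard half of the possible outcomes. The following axiom says that she can always do so to her advantage:

> (HALF) Every set $C$ of even cardinality has a subset $A$ with $|A|=|C|/2$ and $A\succ C$.

For transitive rankings this is a weakening of the dominance axiom GF2, since she can discard the worse half. It is SG, because it asks for disjoint $A,B\subseteq C$ of equal cardinality with $A\cup B=C$ and $A\succ C$.

To separate it from ESG, we show that the failure of an ESG formula can always be certified by few sets.

**Lemma 1.** *For each ESG formula $\psi$ there is a polynomial $p$ with the following property. If $\psi$ is false under some assignment in a standard structure of size $n$, then there is a family $\mathcal F$ of at most $p(n)$ sets such that $\psi$ remains false for every ranking that agrees with the given one on $\mathcal F\times\mathcal F$.*

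*Proof.* We use induction, noting that values of terms do not depend on the ranking. For a quantifier-free formula, take the values of its set terms. For a conjunction, take the family of one false conjunct, and for a disjunction the union of both families. For a universal quantifier, take the family of one counterexample. For $\exists x\,(x\in t\wedge\chi)$, take the union of the families for $\chi$ over the at most $n$ elements of $t$. □

**Theorem 3.** *No ESG sentence is equivalent to* HALF *on the standard structures in which $\succeq$ is a linear order.*

*Proof.* Suppose $\psi$ is such a sentence, and let $p$ be as in Lemma 1. Choose $m$ with $\binom{2m}{m}>p(2m)$, and let $|X|=2m$. Order $\mathcal X$ linearly so that sets of smaller cardinality are better. Then move $X$ to the position immediately above the best $m$-element set. Now HALF fails at $C=X$, so $\psi$ is false. Let $\mathcal F$ be the family given by Lemma 1.

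Pick an $m$-element set $H\notin\mathcal F$ and move it immediately above $X$. Only comparisons involving $H$ change, so $\psi$ remains false. But now $H\succ X$, and among the proper subsets of $X$ smaller sets are still better. Hence HALF holds, a contradiction. □

### 3.3 An Infinite Hierarchy of Preserved Axioms

Allowing one layer of existential set quantifiers does not close the gap, and neither does any fixed number of layers. We prove this through the correspondence between quantifiers and circuits due to Furst, Saxe, and Sipser (1984) and Sipser (1983). Circuits have AND and OR gates of unbounded fan-in, with literals as inputs. We use the following result.

**Depth Hierarchy Theorem** (Håstad, 1986). *For each fixed $d\ge3$ there are Boolean functions of $v$ variables that have depth-$d$ circuits of size $O(v)$, but whose circuits of depth $d-1$ require size $\exp(v^{\Omega(1)})$.*

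Let $\mathcal L$ be the class of standard structures in which $\succeq$ is a linear order satisfying the dominance axioms GF1 and GF2. It is closed under restriction.

**Theorem 4** (Hierarchy Theorem). *For every $k\ge2$ there is an SG sentence $\varphi_k\in\Pi_k$ that is not equivalent on $\mathcal L$ to any $\Sigma_k$ sentence. This remains true if the $\Sigma_k$ sentence may use additional symbols whose interpretation does not depend on $\succeq$.*

In particular, $\varphi_k$ is equivalent neither to a $\Pi_{k-1}$ sentence nor to a Boolean combination of ESG sentences, since all of these lie in $\Sigma_k$.

*Proof.* *The sentence.* Let $\mathrm{frame}(Y,y_0,\dots,y_{k+1})$ say that $y_0<\dots<y_{k+1}$ belong to $Y$, that $y_0=\min Y$ and $y_{k+1}=\max Y$, and that
$$\{y_0,y_{k+1}\}\succ Y\succ\{y_0,y_j,y_{k+1}\}\qquad(1\le j\le k).$$
Let $\varphi_k$ be
$$\forall Y\,\forall\bar y\,\Big(\mathrm{frame}\to\forall Z_1\exists Z_2\forall Z_3\cdots\ \{y_0,y_{k+1}\}\cup Z_1\cup\dots\cup Z_k\succ\{y_0,\dots,y_{k+1}\}\Big).$$
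Here the quantifiers on $Z_1,\dots,Z_k$ alternate, and $Z_j$ ranges over the subsets of $Y$ whose elements all lie strictly between $y_{j-1}$ and $y_j$. These side conditions, and frame, need object quantifiers only over members of $Y$ or $Z_j$. So $\varphi_k$ is SG and lies in $\Pi_k$.

*The structures.* For $m\ge1$, let $X$ consist of objects $c_j$ and blocks $I_j$ of $m$ objects each, arranged as
$$c_0<I_1<c_1<I_2<\dots<I_k<c_k<c_{k+1}.$$
A *code set* has the form $\{c_0,c_{k+1}\}\cup Z_1\cup\dots\cup Z_k$ with $\emptyset\ne Z_j\subseteq I_j$. Let $w$ assign a bit $w(Z_1,\dots,Z_k)$ to each code set.

Define a linear order $\succeq_w$ by comparing minima first and maxima second. This guarantees GF1 and GF2, however ties are broken. In each tie class other than that of $X$, fix an order in which the set consisting of just the minimum and the maximum is lowest. Order the class of $X$ as follows, from worst to best:

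1. the triples $\{c_0,c_j,c_{k+1}\}$ with $1\le j\le k$;
2. the set $X$;
3. the pair $\{c_0,c_{k+1}\}$;
4. all sets not listed in another group;
5. the code sets with bit $0$;
6. the set $\{c_0,\dots,c_{k+1}\}$;
7. the code sets with bit $1$.

These groups are disjoint, since code sets have at least four elements and omit $c_1$. Within the groups, use one fixed order of $\mathcal X$. Every comparison then depends on at most two bits of $w$.

Suppose frame holds. Then $Y$ has at least four elements and lies below $\{\min Y,\max Y\}$, which forces $Y=X$. The conditions on triples then force $y_j=c_j$ for all $j$. Conversely, these values satisfy frame. The truth value of $\varphi_k$ is therefore
$$F_m(w)=\bigwedge_{Z_1}\bigvee_{Z_2}\bigwedge_{Z_3}\cdots\ w(Z_1,\dots,Z_k),$$
the alternating formula of depth $k$ and fan-in $2^m-1$.

*From sentences to circuits.* Consider families of Boolean functions indexed by $m$. Let $\mathsf S_0=\mathsf P_0$ contain those that depend on at most $\mathrm{poly}(m)$ bits. Let $\mathsf S_{j+1}$ contain the disjunctions of $2^{\mathrm{poly}(m)}$ functions from $\mathsf P_j$, all with a common polynomial bound, and define $\mathsf P_{j+1}$ dually.

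Each class is closed under conjunctions and disjunctions of $\mathrm{poly}(m)$ members. This is clear at level $0$, and for disjunctions in $\mathsf S_{j+1}$. For conjunctions in $\mathsf S_{j+1}$, distributivity gives a disjunction of $2^{\mathrm{poly}(m)}$ conjunctions, each of which lies in $\mathsf P_j$ by induction. The argument for $\mathsf P_{j+1}$ is dual.

In our structures an atomic formula, under a fixed assignment, depends on at most two bits. This also holds with the additional symbols. An object quantifier ranges over $O(m)$ values and a set quantifier over $2^{O(m)}$ values. By induction on formulas, the truth value of a $\Sigma_k$ sentence is thus an $\mathsf S_k$ function of $w$.

*The contradiction.* Suppose $\varphi_k$ has a $\Sigma_k$ equivalent on $\mathcal L$. Then $(F_m)\in\mathsf S_k$. Every family in $\mathsf P_k$ is obtained from $F_{\mathrm{poly}(m)}$ by substituting $\mathsf S_0$ functions for the bits, after repeating subformulas to equalise fan-ins. Such substitutions preserve $\mathsf S_k$. Hence $\mathsf P_k\subseteq\mathsf S_k$, and negation gives equality. Merging adjacent gates of the same kind now gives $\mathsf S_j=\mathsf P_j=\mathsf S_k$ for all $j\ge k$.

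Håstad's functions for $d=k+3$ and $v=2^m$ lie in some $\mathsf S_j$, and hence in $\mathsf S_k$. Writing the $\mathsf S_0$ functions in disjunctive normal form, we obtain circuits for them of depth at most $k+2$ and size $2^{\mathrm{poly}(m)}$. This contradicts the lower bound $\exp(2^{\Omega(m)})$. □

*Remark.* Theorems 3 and 4 concern single sentences, or equivalently finite sets of axioms. With infinitely many universal sentences, one can define any restriction-closed class of standard structures by excluding its non-members one at a time.

### 3.4 Arbitrary Structures for Set Preferences

If preservation is demanded in all structures for set preferences, then ESG cannot be improved. The following is the Feferman–Kreisel theorem adapted to MSLSP, and we include a standard proof.

**Proposition 1.** *A sentence is preserved in subset-consistent substructures of all structures for set preferences, finite or infinite, if and only if it is equivalent on these structures to an ESG sentence.*

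*Proof.* One direction is Theorem 1. Up to isomorphism, the structures for set preferences are the models of the sentence $\eta$ stating that sets with the same members are equal. Call the negation of an ESG formula *co-ESG*.

Let $\varphi$ be preserved, and let $\mathfrak A$ satisfy $\eta$ and all ESG consequences of $\eta\wedge\varphi$. By compactness it suffices to prove $\mathfrak A\models\varphi$. Again by compactness, some $\mathfrak B\models\eta\wedge\varphi$ satisfies all co-ESG sentences true in $\mathfrak A$. Passing to an elementarily equivalent pair, we may assume that $(\mathfrak A,\mathfrak B)$ is countable and recursively saturated (Barwise & Schlipf, 1976). That is, every finitely satisfiable recursive type with finitely many parameters is realised.

Write $\bar a\Rightarrow\bar b$ if every co-ESG formula true of $\bar a$ in $\mathfrak A$ is true of $\bar b$ in $\mathfrak B$. This holds for the empty tuples, and it can be extended in two ways.

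*Forth.* For any $a$ in $\mathfrak A$ there is $b$ with $\bar aa\Rightarrow\bar bb$. The requirements on $b$ form a recursive type. It is finitely satisfiable because co-ESG formulas are closed under conjunction and existential quantification.

*Back.* For any member $b$ of a set $b_j$ in $\bar b$, there is $a\in a_j$ with $\bar aa\Rightarrow\bar bb$. Otherwise, saturation gives co-ESG formulas $\theta_1,\dots,\theta_r$, all false of $\bar bb$, with $\mathfrak A\models\forall x\,(x\in a_j\to\bigvee_i\theta_i(\bar a,x))$. This formula is co-ESG and so transfers to $\bar b$, a contradiction.

Alternating these steps embeds $\mathfrak A$ onto a substructure of $\mathfrak B$ that contains all members of its sets. This substructure is subset-consistent, so $\mathfrak A\models\varphi$. □

## 4. Reduction of Possibilities to Small Instances

We now ask when consistency on a small domain guarantees consistency on all finite domains. For ESG axioms in general, no effective bound exists.

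**Proposition 2.** *There is no computable function $f$ such that every ESG sentence $\varphi$ that is consistent at size $f(\varphi)$ is consistent at all finite sizes.*

*Proof.* It is undecidable whether a finite system of equations of the forms $u=1$, $u+v=w$ and $uv=w$ has a solution in positive integers (Matiyasevich, 1970). Represent the unknowns by cardinalities of sets $U,V,W,\dots$. The first two forms are expressed existentially using singletons, disjoint unions and equalcard.

For $uv=w$, say that there is $H\subseteq W$ with $\min W\in H$ and $|H|=|U|$, such that for each $h\in H$ there is $K\subseteq W$ with $|K|=|V|$ consisting of exactly those $z\in W$ for which $h=\max\{h'\in H:h'\le z\}$. All object quantifiers here are guarded, and all set quantifiers are existential.

The statement that no sets represent a solution is therefore ESG. It is consistent at all sizes exactly when the system is unsolvable. Consistency at a given size is decidable, so $f$ would decide solvability. □

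A threshold must therefore exploit the particular axioms. For the rest of this section, $\Gamma$ is a set of axioms from Appendix A. The axiom LIN, that $\ge$ is linear, is built into our framework and is left implicit.

Reversing both $\ge$ and $\succeq$ turns a ranking rule $R$ into its *dual* $R^*$. Duality exchanges GF1 with GF2, SUAv with SUAp, STop with SBot, and top with bot. It exchanges MC with the condition
$$(\mathrm{MC}^*)\qquad A\succeq B\ \Rightarrow\ A\succeq A\cup B,$$
and it fixes all other axioms.

### 4.1 Nineteen Rankings

List the elements of $A$ as $a_1<a_2<\cdots$, with $a_j=-\infty$ for $j>|A|$, and likewise for $B$. Six weak orders are obtained by comparing the following keys lexicographically, a larger key being better:
$$\begin{array}{lll}
W_1:\ (a_1,\min(|A|,2)), & W_2:\ (-|A|,a_1,a_2,\dots), & W_3:\ (a_1,\max A),\\
W_4:\ (a_1,a_2,a_3,\dots), & W_5:\ (a_1,a_2,\max A), & W_6:\ (a_1,a_2).
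\end{array}$$

Two reflexive and complete rankings are specified by their strict parts, which are easily seen to be asymmetric. For these, $A\succeq B$ means that $B\succ A$ fails.

- $N_1$: $A\succ B$ iff either $a_1>b_1$, or else $a_1=b_1$, $\max A>\max B$ and $A\setminus\{\max A\}\subseteq B$.
- $N_2$: $A\succ B$ iff $A\setminus B$ is a singleton $\{x\}$, and either $B\subseteq A$ or $x>\min(B\setminus A)$.

We also use the duals of these eight rankings, and three incomplete reflexive rankings:

- $Q_1$: $A\succeq B$ iff $\min A\ge\min B$ and $\max A\ge\max B$.
- $Q_2$: $A\succeq B$ iff $A\subseteq B$.
- $Q_3$: $A\succeq B$ iff $|A\setminus B|$ is even.

Some of these are familiar. The order $W_3$ is the min-max ordering (Bossert, Pattanaik, & Xu, 2000; Arlegi, 2003), $W_4$ is a lexicographic maximin rule (cf. Pattanaik & Peleg, 1984), and $Q_1$ is known to satisfy dominance and independence (see Maly, 2022).

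| Ranking | Omitted axioms | Axioms omitted for the dual |
|---|---|---|
| $W_1$ | SUAp, strict, GF1, STop | SUAv, strict, GF2, SBot |
| $W_2$ | SUAp, SDom, GF1, MC | SUAv, SDom, GF2 |
| $W_3$ | SUAp, strict, IND, bot, dis | SUAv, strict, IND, top, dis |
| $W_4$ | SUAp, strict, IND, top, int, MC | SUAv, strict, IND, bot, int |
| $W_5$ | SUAp, strict, IND, top, bot, MC | SUAv, strict, IND, bot, top |
| $W_6$ | SUAp, strict, IND, top, GF1, MC | SUAv, strict, IND, bot, GF2 |
| $N_1$ | TRANS, SUAp, strict | TRANS, SUAv, strict |
| $N_2$ | TRANS, SUAp, SDom, GF2 | TRANS, SUAv, SDom, GF1, MC |
| $Q_1$ | COMPL, SUAv, SUAp, strict | (dual not used) |
| $Q_2$ | COMPL, EXT, SDom, GF1, SUAv, STop, SBot, SUAp | (dual not used) |
| $Q_3$ | COMPL, EXT, SDom, GF1, SUAv, STop, SBot, TRANS | (dual not used) |

Table 1: The 19 rankings. A ranking *covers* $\Gamma$ if $\Gamma$ contains none of its omitted axioms.

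**Lemma 2.** *On every finite domain, each ranking in Table 1 satisfies all axioms not omitted for it.*

*Proof.* We check the undualised rankings. We also check MC$^*$ for $W_1,\dots,W_6$ and $N_1$, and the last column then follows by duality.

*The rankings $W_2$, $N_2$, $Q_2$, $Q_3$.* Here the comparison of $A$ and $B$ depends only on the pair $(A\setminus B,B\setminus A)$. For $W_2$ this is because the least element of the symmetric difference decides between sets of equal size. All six independence axioms follow. So does evenExt, whose premises and conclusion involve the same pair of differences.

Directly from the definitions, $W_2$ and $N_2$ satisfy EXT, SUAv, STop and SBot. Moreover, $N_2$ satisfies GF1, the other three satisfy GF2, $Q_2$ is transitive, and $Q_3$ satisfies SUAp. In $W_2$ we always have $A\succeq A\cup B$, which gives MC$^*$. In $N_2$ we always have $A\cup B\succeq B$, which gives MC. For $Q_2$ and $Q_3$, MC follows from $(A\cup B)\setminus B=A\setminus B$.

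*The ranking $Q_1$.* TRANS, EXT, SDom, GF1, GF2, STop, SBot and MC are immediate. Since $A\succeq B$ implies $A\cup C\succeq B\cup C$, all independence axioms other than strict hold. No singleton is indifferent to a larger set, so evenExt is vacuous.

*The rankings $W_1,W_3,W_4,W_5,W_6$.* All five compare minima first, which gives EXT, GF2, SUAv and SBot. Among the sets with a given minimum, the singleton is strictly worst. Hence SDom holds and evenExt is vacuous. The second key entry gives STop for $W_3,\dots,W_6$. Adding a new maximum raises the key in $W_3,W_4,W_5$, which gives GF1.

For the independence axioms, let $A\succ B$, so that $a_1\ge b_1$.

- In $W_1$, adding the same new objects preserves the weak inequality of minima and makes both second entries $2$. This gives IND, top, bot, dis and int.
- In $W_3$, the additions in top and int preserve that inequality and make the maxima equal.
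- In $W_4$, adding a new bottom object $x$ prefixes $x$ to both keys. In $W_6$ it yields the keys $(x,a_1)$ and $(x,b_1)$. This gives bot.
- In $W_5$, adding $x$ above and $y$ below yields $(y,a_1,x)$ and $(y,b_1,x)$. In $W_6$ the last entry is dropped. This gives int.
- For dis in $W_4,W_5,W_6$, disjointness gives $a_1>b_1$. If $x>b_1$, then $A\cup\{x\}$ still has the larger minimum. Otherwise the keys begin with $(x,a_1)$ and $(x,b_1)$.

Now let $A\succeq B$. In $W_1$ and $W_3$, the union has minimum $b_1$ and a second entry at least that of $B$. This gives MC.

Condition MC$^*$ is clear if $a_1>b_1$, and also if $B\subseteq A$. Otherwise $a_1=b_1$ and both sets have at least two elements. In $W_1$ and $W_3$ the union then ties with $A$. In $W_5$ and $W_6$ it is worse than $A$ if $a_2>b_2$, and ties with $A$ if $a_2=b_2$. In $W_4$, the first differing entries satisfy $a_j>b_j>-\infty$. The key of the union begins with $a_1,\dots,a_{j-1},b_j$, so the union is worse than $A$.

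*The ranking $N_1$.* EXT, SDom, GF1, GF2, SUAv, STop and SBot are immediate. Sets with the same minimum and maximum are indifferent, which gives int.

For IND, and hence top, bot and dis, suppose $A\succ B$ and $B\cup\{x\}\succ A\cup\{x\}$ with $x\notin A\cup B$. As $a_1\ge b_1$, the latter preference comes from the second clause. Hence $\max B>\max A$ and $B\setminus\{\max B\}\subseteq A$. The former preference must then come from the first clause, so $b_1<a_1\le\max A<\max B$. This puts $b_1$ in $A$, which is absurd.

If $B\succ A\cup B$, then the first clause applies, so $b_1>a_1$ and $B\succ A$. This proves MC. If $A\cup B\succ A$, then the second clause applies, so $b_1\ge a_1$, $\max B>\max A$ and $B\setminus\{\max B\}\subseteq A$. Again $B\succ A$, which proves MC$^*$.

Finally, the premises of evenExt force $x,y<\min A$. Then $A\cup\{x,y\}$ and $\{x,y\}$ have the same minimum. Since $|A|\ge2$, the second clause applies in neither direction, so they are indifferent. □

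### 4.2 Classification of the Consistent Axiom Sets

The next lemma collects the impossibilities we need. They lie within the range searched by Geist and Endriss, and we prove them so that the classification does not depend on a computation. Part (2) is due to Barberà and Pattanaik (1984). The cycle in part (5) is the one used by Geist and Endriss (2011, Theorem 3).

**Lemma 3.** *The following combinations are inconsistent at size eight:*

1. SUAv *and* SUAp;
2. strict *with* SDom, *or* strict *with both* GF1 *and* GF2;
3. strict, GF2 *and* MC, *together with one of* COMPL, EXT, SUAv, STop, SBot, *or together with both* TRANS *and* SUAp.

*In the presence of* TRANS *and* SUAv, *so are the following:*

4. strict *and* MC;
5. *one of* bot *and* dis, *together with one of* GF1 *and* STop, *together with either* MC, *or* top *and* SDom, *or* top *and* GF1;
6. GF1, bot *and* int.

*Proof.* Let the objects be $1<\dots<8$, and write $124$ for $\{1,2,4\}$, and so on. Part (1) is immediate.

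(2) GF1 and GF2 together imply SDom. From $12\succ1$ and $3\succ23$, strict gives both $123\succ13$ and $13\succ123$.

(3) Let $x\notin B$ and $x<\max B$. GF2 gives $\{\max B\}\succ\{x,\max B\}$, and repeated use of strict gives $B\succ B\cup\{x\}$. By MC, no $A$ with $A\setminus B=\{x\}$ can then satisfy $A\succeq B$.

Each of the five single axioms produces such a pair. COMPL gives $23\succeq13$ or $13\succeq23$. SBot gives $23\succ13$, as does EXT with strict. SUAv gives $2\succ13$. STop with strict gives $134\succ124$.

In the remaining case, SUAp and strict give $134\succ24$, so $1234\succeq24$ by MC. Under TRANS this contradicts $24\succ234\succ1234$.

(4) From $3\succ24$ and $2\succ14$ we obtain $13\succ124\succeq14$, and hence $136\succ146$. From $4\succ35$ and $5\succ36$ we obtain $46\succ356\succeq36$, and hence $146\succ136$.

(5) SUAv, with either bot or dis, yields
$$\{w,y\}\succeq\{w,x,z\}\qquad\text{whenever }w<x<y<z.\tag{$\dagger$}$$
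We derive the cycle $13\succeq124\succeq14\succ13$. The first step is $(\dagger)$. The second follows from $2\succ14$ by MC, or from $12\succ1$ by top. The third follows from STop, or from $(\dagger)$ and GF1 through $14\succeq135\succ13$.

(6) By $(\dagger)$ and GF1 we have $25\succeq247\succ24\succeq237$ and $27\succeq268\succ26\succeq258$. So bot gives $125\succeq1237$ and $127\succeq1258$. Applying int to $23\succ2$ gives $1237\succeq127$. With GF1 we obtain the cycle $125\succeq1237\succeq127\succeq1258\succ125$. □

**Theorem 5** (Classification). *For linearly ordered objects, a set $\Gamma$ of axioms from Appendix A is consistent at all finite sizes if and only if one of the 19 rankings in Table 1 covers it.*

*Proof.* Lemma 2 gives one direction. For the other, let $\Gamma$ be consistent at all finite sizes. We may close $\Gamma$ under the implications from strict to IND, and from IND to top, bot and dis. Numbers in parentheses refer to Lemma 3. By (1), at most one of SUAv and SUAp is in $\Gamma$.

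*Case 1: strict is in $\Gamma$.* By (2), SDom is absent and at most one of GF1 and GF2 is present.

- Suppose GF2 and MC are present. By (3), $Q_2$ or $Q_3$ covers $\Gamma$.
- Suppose GF2 is present and MC is absent. If SUAp is absent, use $W_2$. Otherwise TRANS is absent, by the dual of (5) for GF1, top and bot, and we use $N_2^*$.
- Suppose GF2 is absent. If SUAv is absent, use $W_2^*$. If SUAv is present and TRANS is absent, use $N_2$. If both are present, (4) and (5) exclude MC and GF1, and we use $W_2$.

*Case 2: neither strict nor TRANS is in $\Gamma$.* Use $N_1$ or $N_1^*$.

In the remaining cases, TRANS is present and strict is absent.

*Case 3: SUAv is in $\Gamma$.* If bot and dis are absent, use $W_3$. If GF1 and STop are absent, use $W_1$. Otherwise (5) shows that MC is absent, and that either SDom and GF1 are both absent or top is absent. In the first event, use $W_2$. In the second, (6) shows that one of int, bot and GF1 is absent, and we use $W_4$, $W_5$ or $W_6$ respectively.

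*Case 4: SUAp is in $\Gamma$.* By Case 3, some $W_j$ covers the dual of $\Gamma\setminus\{\mathrm{MC}\}$. Since MC is not omitted for $W_j^*$, this ranking covers $\Gamma$.

*Case 5: neither SUAv nor SUAp is in $\Gamma$.* If COMPL is absent, use $Q_1$. If SDom and GF2 are both absent, use $W_2^*$.

Otherwise, take a model of $\Gamma$ and colour each triple $x<y<z$ according to whether $\{y\}$ is better than, worse than, or indifferent to $\{x,z\}$. No four objects $1<2<3<4$ have all their triples in the third colour, because SDom or GF2 would then give
$$3\succ13\sim2\sim14\sim3.$$
By Ramsey's theorem (1930), for each $n\ge4$, every sufficiently large model has $n$ objects whose triples all have the same colour. By preservation, the restriction to these objects satisfies $\Gamma\cup\{\mathrm{SUAv}\}$ or $\Gamma\cup\{\mathrm{SUAp}\}$. One of these two sets is thus consistent at infinitely many sizes, and hence at all finite sizes. Case 3 or Case 4 provides a ranking that covers it, and this ranking covers $\Gamma$. □

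No list of omitted axioms in Table 1 contains another. Their complements are therefore exactly the maximal combinations that are consistent at all finite sizes.

### 4.3 Eight Objects Suffice

We now use the computation of Geist and Endriss (2011, Section 5.2). They report that exactly **312,432** subsets of the 20 axioms are inconsistent at some size up to eight, and that five of their minimal impossibilities first occur at size eight. They count LIN as an optional axiom. This does not affect the number, since any set without LIN is satisfied by making both $\ge$ and $\succeq$ universal.

**Lemma 4.** *Of the $2^{19}$ axiom sets containing* LIN, *exactly 312,432 are covered by no ranking in Table 1.*

*Proof.* REFL and evenExt are never omitted. We count the covered subsets of the other 17 axioms and multiply by four.

(a) *Neither strict nor TRANS is present.* The only restriction is that SUAv and SUAp do not both occur. This gives $3\cdot2^{13}=24{,}576$ sets.

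(b) *The axiom strict is present.* Then SDom is absent, and the other five independence axioms are free.

If GF2 and MC are both present, we may add TRANS, or SUAp, or neither, and nothing else. This gives three choices.

Otherwise COMPL, EXT, STop and SBot are free. There are five options for the intersection with $\{\mathrm{GF1},\mathrm{GF2},\mathrm{MC}\}$, namely $\{\mathrm{GF2}\}$ and the subsets of $\{\mathrm{GF1},\mathrm{MC}\}$. Without TRANS, all five are covered for each of the three admissible choices of SUAv and SUAp. With TRANS, two are covered with SUAv, four with SUAp, and five with neither.

The total is $2^5\,\big(3+2^4(15+2+4+5)\big)=13{,}408$.

(c) *TRANS is present, while strict, COMPL, SUAv and SUAp are absent.* The ranking $Q_1$ covers all $2^{12}=4{,}096$ sets.

(d) *TRANS is present, strict is absent, and at least one of COMPL, SUAv and SUAp is present.* Only the $W_j$ and their duals can cover such sets. Consider the five axioms IND, top, bot, dis, int and the six axioms SDom, GF1, GF2, STop, SBot, MC. Let $\mathcal V$ consist of the subsets of these eleven that are covered by some $W_j$, and $\mathcal P$ of those covered by some $W_j^*$. For each choice among the five, Table 1 allows the following numbers of choices among the six.

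| Independence axioms chosen | Cases | In $\mathcal V$ | In $\mathcal P$ | In both |
|---|---|---|---|---|
| ∅, {top}, {int} | 3 | 64 | 64 | 64 |
| {top, int} | 1 | 64 | 32 | 32 |
| {bot}, {dis}, {dis, int} | 3 | 40 | 64 | 40 |
| {bot, int} | 1 | 24 | 64 | 24 |
| {bot, dis} | 1 | 40 | 24 | 15 |
| {bot, dis, int} | 1 | 24 | 24 | 9 |
| {top, dis} | 1 | 20 | 64 | 20 |
| {top, dis, int} | 1 | 20 | 32 | 10 |
| any containing IND, or both top and bot | 20 | 20 | 24 | 8 |
| **Total, weighted by cases** | 32 | 904 | 1,104 | 582 |

For example, only $W_1$, $W_2$ and their duals are available for the 20 cases in the ninth row. Membership in $\mathcal V$ leaves GF2 and SBot free, and allows either a subset of {SDom, MC} or {STop}. This gives $4\cdot5$ choices. Membership in $\mathcal P$ leaves GF1, STop and MC free, and allows ∅, {SDom} or {SBot}. This gives $8\cdot3$ choices. Both conditions hold for $3\cdot2$ choices without SDom and for two choices with it.

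Thus $|\mathcal V\cup\mathcal P|=1{,}426$. With SUAv or SUAp present, both COMPL and EXT are free. With neither present, COMPL is required and EXT is free. This case therefore contributes
$$4\cdot904+4\cdot1{,}104+2\cdot1{,}426=10{,}884.$$

The four cases sum to $52{,}964$, and $2^{19}-4\cdot52{,}964=312{,}432$. □

**Theorem 6** (Two-Way Reduction Step). *Let $\Gamma$ be a subset of the 20 axioms in Appendix A, and let $n\ge8$ be finite. Then $\Gamma$ is consistent at size $n$ if and only if it is consistent at size eight. The number eight cannot be lowered.*

*Proof.* Sets without LIN are consistent at every size, so consider those containing it. By Lemma 2, every set that is inconsistent at size eight is uncovered. By the cited computation and preservation, there are 312,432 such inconsistent sets. By Lemma 4, there are equally many uncovered sets. The two collections therefore coincide.

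A set that is consistent at size eight is thus covered, and hence consistent at every finite size. The converse is Theorem 1. The impossibilities that first occur at size eight show that the threshold is optimal. □

**Corollary 2.** *Every subset of the 20 axioms that is inconsistent on some finite domain contains the axioms of one of the 84 impossibility theorems of Geist and Endriss.*

*Proof.* By Theorems 1 and 6, it is inconsistent at size eight, up to which their search was exhaustive. □

## 5. Conclusion

We have strengthened the Preservation Theorem of Geist and Endriss and its reduction step in two ways:

- On standard structures, the preserved MSLSP-sentences are, up to equivalence, exactly the subset-guarded ones. The ESG sentences are the first level of a strict infinite hierarchy within this class.
- For the 20 axioms of Appendix A, the instance with eight objects decides every larger finite instance. For linearly ordered objects, 19 explicit rankings account for all combinations that are consistent at that size.

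Only Theorem 6 and Corollary 2 rely on the earlier computer search. The classification in Theorem 5 is independent of it, and Lemma 4 recovers the computed total by hand.

Proposition 2 rules out a computable threshold for all ESG axioms, but its proof uses cardinality comparisons. It would be useful to find a syntactic class that contains the 20 axioms and does admit such a threshold.

## Appendix A. List of Axioms

These are the 20 axioms of Geist and Endriss (2011). We shorten their names strictIND, topIND, botIND, disIND, intIND, STopMon and SBotMon. Variables are universally quantified over $X$ and $\mathcal X$.

| Name | Requirement |
|---|---|
| LIN | $\ge$ is a linear order |
| REFL | $A\succeq A$ |
| COMPL | $A\succeq B$ or $B\succeq A$, for $A\ne B$ |
| TRANS | $A\succeq B$ and $B\succeq C$ imply $A\succeq C$ |
| EXT | $x\ge y$ iff $\{x\}\succeq\{y\}$ |
| SDom | $x>y$ implies $\{x\}\succ\{x,y\}$ and $\{x,y\}\succ\{y\}$ |
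| GF1 | $A\cup\{x\}\succ A$ if $x$ is above all elements of $A$ |
| GF2 | $A\succ A\cup\{x\}$ if $x$ is below all elements of $A$ |
| IND | $A\succ B$ implies $A\cup\{x\}\succeq B\cup\{x\}$, for $x\notin A\cup B$ |
| strict | IND with a strict conclusion |
| top | IND for $x$ above all elements of $A\cup B$ |
| bot | IND for $x$ below all elements of $A\cup B$ |
| dis | IND for disjoint $A$ and $B$ |
| int | $A\succ B$ implies $A\cup\{x,y\}\succeq B\cup\{x,y\}$, for $x$ above and $y$ below all elements of $A\cup B$ |
| SUAv | $x>y>z$ implies $\{y\}\succ\{x,z\}$ |
| SUAp | $x>y>z$ implies $\{x,z\}\succ\{y\}$ |
| STop | $x>y>z$ implies $\{x,z\}\succ\{y,z\}$ |
| SBot | $x>y>z$ implies $\{x,y\}\succ\{x,z\}$ |
| evenExt | $A\cup\{x\}\sim\{x\}$ and $A\cup\{y\}\sim\{y\}$ imply $A\cup\{x,y\}\sim\{x,y\}$, for $A$ of even cardinality and $x,y\notin A$ |
| MC | $A\succeq B$ implies $A\cup B\succeq B$ |
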